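\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tPG}{\widetilde{PG}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sh}{Sh}

\title{A Short Proof that Path Signatures on Lie Groups\\ are Universal and Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalized path signature is an injective, universal and characteristic feature map on tree-like equivalence classes of piecewise regular paths in a Lie group. Lee and Ghrist deduced this from Chen's injectivity theorem and Giles's results on the strict topology. We give a short proof of the whole statement, injectivity included, in which the only tool beyond basic analysis is the classical Stone--Weierstrass theorem. Integrating a single distance function shows that a closed signature path passes at least twice through each of its regular points. The retraced segments of a path can then be found and cancelled one corner at a time.
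\end{abstract}

\section{Introduction}

A time series of rotations or rigid motions is naturally a path in a Lie group $G$. The \emph{path signature} describes such a path by the iterated integrals of its velocity, read in the Lie algebra. For use in kernel methods, one wants these features to have three properties.
\begin{itemize}
\item They are \emph{injective}: they determine the path, apart from its starting point, its parametrization and any retraced segments.
\item They are \emph{universal}: their linear combinations approximate every bounded continuous function of the path.
\item They are \emph{characteristic}: their means determine the law of a random path.
\end{itemize}
The main theorem of \citet[Section 4.2]{LG} establishes all three for the normalized signature. The proof printed there is brief because the substantial steps are quoted from elsewhere. In this paper we prove the theorem from the definitions.

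\subsection{Contributions}

We work with the following class of paths.

\begin{definition}
A continuous path $\gamma:[0,T]\to G$ of finite length is \emph{piecewise regular} if there is a partition $0=t_0<\dots<t_n=T$ such that $\gamma$ has a continuous, nowhere zero derivative on each open interval $(t_{k-1},t_k)$. The times in these open intervals are called \emph{regular}. We write $PG$ for the set of piecewise regular paths on $[0,1]$, together with the constant paths.
\end{definition}

Our result is a new proof of the theorem of Lee and Ghrist (Theorem~\ref{thm:main}), for every Lie group and every tensor normalization. There are three simplifications.

\begin{enumerate}
\item \textbf{(One test function)} Let $X_t$ be the signature of the path up to time $t$. If $X$ makes a loop, then every regular point of the loop is visited a second time (Lemma~\ref{lem:twice}). To see this, we remove a small arc and integrate the distance to the rest of the loop. This is the only use of approximation in the proof of injectivity.

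\item \textbf{(Direct cancellation)} If a loop of $X$ consists of two injective pieces, the second visit must occur on the other piece, so one piece retraces the other. Induction on the number of pieces gives Chen's theorem in $G$ (Theorem~\ref{thm:chen}). No real tree, height function or shortest representative is constructed.

\item \textbf{(No duality)} Universality and characteristicness are both read off from one standard approximation, \eqref{eq:approx}. We need neither the dual of the strict topology nor metrizability of the path space.
\end{enumerate}

\subsection{Previous and related work}

Injectivity for piecewise regular paths is due to \citet{Chen}. It was extended to paths of bounded variation by \citet{HL}, and to weakly geometric rough paths by \citet{BGLY}. The latter paper introduced two ideas that we use: to regard a path as reduced when $X$ is injective, and to isolate an arc of $X$ with cut-off functions. There the cut-offs are smooth and are applied to finite-dimensional projections of $X$.

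The closest works, and the simplest earlier proofs of injectivity that we know, are two recent ones. Both apply the Stone--Weierstrass theorem on the image of $X$, as we do. \citet{STT} show that a loop of $X$ contains a smaller loop. They project a simple loop to the plane and approximate its winding number by integrals of polynomial one-forms. They then show that the image of $X$ is a tree. For the converse they use a winding-number formula for area and the contractibility of tree-like loops. For piecewise regular paths, our Lemma~\ref{lem:twice} is stronger than their sub-interval lemma and has a shorter proof: \emph{every} regular time is an endpoint of a smaller loop. This extra strength makes the tree unnecessary.

\citet{Schell} shows that the signature determines the vector measure obtained by pushing the increments of the path forward along $X$. Our identity \eqref{eq:loop} is essentially the closed-loop case of his Proposition 2.2. He goes on to identify the total variation of this measure with the length of the reduced path, and to build a height function from it. We need neither step.

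These two papers treat all Euclidean paths of bounded variation, which we do not. On the other hand, they conclude with a tree or a height function, whereas the equivalence relation of Lee and Ghrist is defined by \emph{finitely many} cancellations. Passing from one to the other takes a further argument; see \citet[Lemma 3.2]{ABP} for piecewise smooth immersions. Our proof produces the cancellations directly.

Tensor normalization, and the passage from injectivity to the other two properties, are due to \citet{CO}. Like Lee and Ghrist, they invoke the density and duality theorems of \citet{Giles}. The polynomial truncation that we use instead is a standard device. Lemmas~\ref{lem:stable}--\ref{lem:lift} are also standard, and are proved here for completeness. What we put forward as new is the route to injectivity in Section~\ref{ssec:inj}.

\medskip
Section~\ref{sec:paths} fixes our conventions on paths. Section~\ref{sec:sig} develops the signature and proves injectivity. Section~\ref{sec:kernel} states and proves the main theorem.

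\subsection{Notation}

Time is written as a subscript. We fix a basis of the Lie algebra $\fg$, declare it orthonormal, and so identify $\fg$ with $\R^N$. A \emph{word} $I$ is a finite sequence of letters from $\{1,\dots,N\}$. Its length is $|I|$, the empty word is $\emptyset$, and $Ii$ is $I$ followed by the letter $i$. Let $H$ be the Hilbert space of square-summable real families $z=(z^I)$ indexed by words, that is, the Hilbert direct sum of the spaces $(\R^N)^{\otimes m}$, $m\geq0$. Put $H_1=\{z\in H: z^\emptyset=1\}$. The element $\one\in H_1$ has all its other coordinates zero.

We quote the Stone--Weierstrass theorem in this form: \emph{an algebra of continuous real functions on a compact space that contains the constants and separates points is uniformly dense in the space of all continuous real functions.}

\section{Lie groups and paths}
\label{sec:paths}

The \emph{velocity} of a path $\gamma$ is its derivative, left-translated to the identity:
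\[
u_t=(L_{\gamma_t^{-1}})_*\gamma_t'\in\R^N .
\]
The length of $\gamma$ is $\|u\|_1=\int|u_t|\,dt$. Two paths $\alpha,\beta$ with the same starting point and velocity are equal, since the pointwise product $\alpha_t(\beta_t)^{-1}$ has zero derivative. Every piecewise regular path can be reparametrized to have unit speed, and it remains piecewise regular.

We write $\gamma^{-1}$ for $\gamma$ run backwards. The concatenation $\alpha*\beta$ is $\alpha$ followed by the left translate of $\beta$ that starts where $\alpha$ ends. Constant factors in a concatenation are dropped.

\begin{definition}
A \emph{reduction} replaces a path which, up to reparametrization, has the form $\alpha*\zeta*\zeta^{-1}*\beta$ by the path $\alpha*\beta$. Here $\alpha$ and $\beta$ may be constant, but $\zeta$ may not. A path is \emph{tree-like} if finitely many reductions turn it into a constant path. We write $\alpha\sim\beta$ if $\alpha*\beta^{-1}$ is tree-like.
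\end{definition}

Theorem~\ref{thm:chen} will show that $\sim$ is an equivalence relation. As in \citet{LG}, the distance between two paths in $PG$ with velocities $u$ and $v$ is $\|u-v\|_1$. We give $\tPG=PG/{\sim}$ the quotient topology; see Remark~\ref{rem:top} for other choices.

\section{Path signatures on Lie groups}
\label{sec:sig}

\subsection{Basic properties}

\begin{definition}
Let $\gamma:[0,T]\to G$ have velocity $u$. Its \emph{signature path} $X$ is given by
\[
X^\emptyset_t=1,\qquad X^{Ii}_t=\int_0^t X^I_\tau\,u^i_\tau\,d\tau ,
\]
and its \emph{signature} is $S(\gamma)=X_T$.
\end{definition}

By a change of variables, $S(\gamma)$ does not depend on the parametrization. The definition makes sense for every integrable $u$, and we then write $S(u)$.

\begin{lemma}
\label{lem:stable}
The map $S:L^1([0,T],\R^N)\to H_1$ is well defined and continuous. In particular, $X_t=S(u1_{[0,t]})$ is a continuous path in $H$.
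\end{lemma}

\begin{proof}
The level $m$ part of $S(u)$ is the integral of $u_{t_1}\otimes\dots\otimes u_{t_m}$ over $t_1<\dots<t_m$. Expanding the product shows that replacing $u$ by $u+v$ changes the integrand by at most $\prod_k(|u_{t_k}|+|v_{t_k}|)-\prod_k|u_{t_k}|$ in norm. This bound is symmetric in the $t_k$, so
\[
\|S(u+v)-S(u)\|\le\sum_{m\geq1}\frac{(\|u\|_1+\|v\|_1)^m-\|u\|_1^m}{m!}=e^{\|u\|_1}\bigl(e^{\|v\|_1}-1\bigr).
\]
Since $S(0)=\one$, this gives both finiteness of the norm and continuity.
\end{proof}

Next is the shuffle identity of \citet{Ree}.

\begin{lemma}
\label{lem:shuffle}
For all words $I,J$ there is a finite list $\Sh(I,J)$ of words of length $|I|+|J|$ such that every signature path satisfies $X^I_tX^J_t=\sum_{K\in\Sh(I,J)}X^K_t$.
\end{lemma}

\begin{proof}
This is clear if a word is empty. Otherwise, use induction on the total length and the product rule
\[
X^{Ii}_tX^{Jj}_t=\int_0^t\bigl(X^I_\tau X^{Jj}_\tau\,u^i_\tau+X^{Ii}_\tau X^J_\tau\,u^j_\tau\bigr)\,d\tau. \qedhere
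\]
\end{proof}

Thus signature paths take values in
\[
\cG=\Bigl\{z\in H_1:\ z^Iz^J=\sum_{K\in\Sh(I,J)}z^K\ \text{ for all } I,J\Bigr\}.
\]
On $\cG$, the linear span of the coordinate functions $z\mapsto z^I$ is an algebra that contains the constants and separates points.

\begin{lemma}
\label{lem:lift}
\leavevmode
\begin{enumerate}
\item[(a)] The signature path of $\alpha*\zeta*\zeta^{-1}*\beta$ makes a loop over $\zeta*\zeta^{-1}$, and deleting this loop leaves the signature path of $\alpha*\beta$. In particular, reductions preserve $S$.
\item[(b)] We have $S(\alpha*\beta^{-1})=\one$ if and only if $S(\alpha)=S(\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a continuous path $Y$ in $H_1$ a \emph{lift} of a path with velocity $u$ if $Y^{Ii}_t-Y^{Ii}_s=\int_s^tY^I_\tau u^i_\tau\,d\tau$ for all $I,i,s,t$. The signature path is the lift that starts at $\one$. Lifts can be restricted, run backwards and joined end to end. By induction on $|I|$, two lifts of the same path that agree at one time agree at all times.

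(a) The part over $\zeta$, and the part over $\zeta^{-1}$ run backwards, are lifts of $\zeta$ with the same end. Hence they have the same start. The parts over $\alpha$ and $\beta$ therefore join to form a lift of $\alpha*\beta$ starting at $\one$.

(b) In the signature path of $\alpha*\beta^{-1}$, the part over $\beta^{-1}$ run backwards is a lift of $\beta$ from $S(\alpha*\beta^{-1})$ to $S(\alpha)$. The signature path of $\beta$ is a lift from $\one$ to $S(\beta)$. These lifts have the same start if and only if they have the same end.
\end{proof}

\subsection{Injectivity of the path signature}
\label{ssec:inj}

The next lemma is the key to the proof.

\begin{lemma}[Second visit]
\label{lem:twice}
Let $X$ be the signature path of a piecewise regular path, and suppose that $X_s=X_t$ with $s<t$. For every regular time $r\in(s,t)$ there is a time $r'\in[s,t]$ with $r'\neq r$ and $X_{r'}=X_r$.
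\end{lemma}

\begin{proof}
Choose a letter $i$ and an open interval $U$, with $r\in U\subset(s,t)$, on which $u^i$ is continuous and nowhere zero. The identity
\begin{equation}
\label{eq:loop}
\int_s^t f(X_\tau)\,u^i_\tau\,d\tau=0
\end{equation}
holds for $f(z)=z^I$, because the integral is then $X^{Ii}_t-X^{Ii}_s$. By Stone--Weierstrass, it holds for every continuous $f$ on the compact set $X([s,t])\subset\cG$. Take
\[
f(z)=\dist\bigl(z,\,X([s,t]\setminus U)\bigr).
\]
The integrand vanishes outside $U$, and on $U$ it is continuous and does not change sign. Hence $f(X_r)=0$, so $X_r$ lies in the compact set $X([s,t]\setminus U)$.
\end{proof}

\begin{theorem}[Chen's theorem]
\label{thm:chen}
Let $\alpha,\beta\in PG$. Then $S(\alpha)=S(\beta)$ if and only if $\alpha\sim\beta$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lift}(b), we must show that a path $\gamma$ is tree-like exactly when $S(\gamma)=\one$. Tree-like paths have signature $\one$ by Lemma~\ref{lem:lift}(a). Conversely, let $\gamma$ be nonconstant with $S(\gamma)=\one$. Parametrize it with unit speed, and let $X$ be its signature path.

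\medskip\noindent
\emph{Step 1. If all times in $(a,b)$ are regular, then $X$ is injective on $[a,b]$.}

Near a regular time some coordinate $X^i$ is strictly monotone, so $X$ is locally injective on $(a,b)$. Suppose that $X_s=X_t$ with $a\le s<t\le b$. Lemma~\ref{lem:twice}, applied to an $r\in(s,t)$ with $X_r\neq X_s$, gives another such pair inside $(s,t)$. So we may assume $a<s<t<b$. By compactness and local injectivity, there is a closest pair of distinct times in $[s,t]$ at which $X$ takes the same value. Lemma~\ref{lem:twice}, applied to this pair, gives a closer one. This is a contradiction.

\medskip\noindent
\emph{Step 2. If $X$ is injective on $[0,b]$ and on $[b,c]$, then after at most one reduction it is injective on what remains of $[0,c]$.}

Let $t$ be the last time in $[b,c]$ with $X_t\in X([0,b])$, say $X_t=X_s$ with $s\in[0,b]$. If $t=b$, there is nothing to do. Otherwise $s<b<t$. For a regular $r\in(b,t)$, the time $r'$ given by Lemma~\ref{lem:twice} must lie in $[s,b]$, since $X$ is injective on $[b,t]$. By continuity, $X([b,t])\subset X([s,b])$. Therefore
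\[
\phi=(X|_{[s,b]})^{-1}\circ X:\ [b,t]\to[s,b]
\]
is a continuous injection with $\phi(b)=b$ and $\phi(t)=s$, that is, a decreasing homeomorphism.

The curve $x=(X^1,\dots,X^N)$ in $\R^N$ has derivative $u$, so it has unit speed, and $x\circ\phi=x$ on $[b,t]$. Comparing lengths gives $\phi(b+h)=b-h$ for $0\le h\le t-b$. Thus $x_{b+h}=x_{b-h}$. Differentiating, we see that $h\mapsto\gamma_{b+h}$ and $h\mapsto\gamma_{b-h}$ have the same velocity, so they are equal. Hence $\gamma|_{[s,t]}$ has the form $\zeta*\zeta^{-1}$, and we delete it. By Lemma~\ref{lem:lift}(a), what remains of $X|_{[0,c]}$ is $X|_{[0,s]}$ followed by $X|_{(t,c]}$. This is injective by the choice of $t$.

\medskip
By Step 1, the domain splits into finitely many intervals on each of which $X$ is injective. Step 2 merges the first two of them and leaves the rest of $X$ unchanged. Repeating it, we reduce $\gamma$ to a path whose whole signature path is injective. That signature path starts and ends at $\one$, so its domain is a single point. Thus $\gamma$ is tree-like.
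\end{proof}

\begin{remark}
Lee and Ghrist call a path tree-like when its irreducible reduction is constant. This agrees with our definition, whatever the order of the reductions. Indeed, any path obtained by reducing a tree-like path has signature $\one$, so it is either constant or admits a further reduction.
\end{remark}

\section{The normalized signature kernel}
\label{sec:kernel}

\subsection{Universal and characteristic feature maps}

Let $Z$ be a topological space. A bounded function $\psi:Z\to\R$ \emph{vanishes at infinity} if, for every $\epsilon>0$, we have $|\psi|\le\epsilon$ outside some compact set. The \emph{strict topology} on the space $C_b(Z)$ of bounded continuous real functions is generated by the seminorms $p_\psi(f)=\sup|f\psi|$ for such $\psi$. Finitely many of these seminorms are dominated by a single one, with $\psi=\max_k|\psi_k|$.

A finite signed Borel measure $\mu$ is \emph{regular} if, for every Borel set $B$, the number $|\mu|(B)$ is the supremum of $|\mu|(C)$ over compact $C\subset B$.

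\begin{definition}
A bounded continuous map $\Phi:Z\to H$ is \emph{universal} to $C_b(Z)$ if the functions $\langle\ell,\Phi(\cdot)\rangle$, $\ell\in H$, are dense in $C_b(Z)$. It is \emph{characteristic} to a space of measures if $\mu\mapsto\int\Phi\,d\mu$ is injective on that space.
\end{definition}

\subsection{The main theorem}

\begin{definition}
A \emph{tensor normalization} is a continuous injection $\Lambda:H_1\to H_1$ with bounded image, of the form $\Lambda(z)^I=\lambda(z)^{|I|}z^I$ for some function $\lambda:H_1\to(0,\infty)$.
\end{definition}

\begin{theorem}[Lee and Ghrist]
\label{thm:main}
Let $G$ be a Lie group and $\Lambda$ a tensor normalization. Then $\Phi=\Lambda\circ S:\tPG\to H_1$ is
\begin{enumerate}
\item continuous, injective and bounded;
\item universal to $C_b(\tPG)$ with the strict topology;
\item characteristic to the finite signed regular Borel measures on $\tPG$.
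\end{enumerate}
\end{theorem}

\begin{proof}
Write $Z=\tPG$. By Lemma~\ref{lem:stable} and Theorem~\ref{thm:chen}, $S$ descends to a continuous injection $Z\to H_1$. Composing with $\Lambda$ gives (1).

The equations defining $\cG$ are homogeneous in the word length, so $\Phi(Z)\subset\cG$. Hence the functions $\langle\ell,\Phi(\cdot)\rangle$, with $\ell$ finitely supported, form an algebra $\cA\subset C_b(Z)$ that contains the constants and separates points.

Let $f\in C_b(Z)$, and assume by scaling that $|f|\le1$. We claim that for every compact $C\subset Z$ and every $\epsilon\in(0,1)$ there is $g\in\cA$ with
\begin{equation}
\label{eq:approx}
|f-g|\le\epsilon\ \text{ on } C,\qquad |f-g|\le3\ \text{ on } Z.
\end{equation}
By Stone--Weierstrass, choose $a\in\cA$ within $\epsilon/2$ of $f$ on $C$. Then choose a polynomial $q$ within $\epsilon/2$ of $\theta(y)=\max(-1,\min(y,1))$ on the bounded set $a(Z)$. Since $|\theta(a)-f|\le|a-f|$ and $|\theta|\le1$, the function $g=q(a)\in\cA$ satisfies \eqref{eq:approx}.

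For (2), let $\psi$ vanish at infinity, and choose $C$ so that $|\psi|\le\epsilon$ outside $C$. Then $p_\psi(f-g)\le\epsilon\,(\sup|\psi|+3)$. So $\cA$ is strictly dense.

For (3), by linearity it suffices to show that $\int\Phi\,d\mu=0$ implies $\mu=0$. Choose $C$ so that $|\mu|(Z\setminus C)\le\epsilon$. Since $\int g\,d\mu=0$, we have
\[
\Bigl|\int f\,d\mu\Bigr|\le\int|f-g|\,d|\mu|\le\epsilon\,\bigl(|\mu|(Z)+3\bigr).
\]
Thus $\int f\,d\mu=0$ for all $f\in C_b(Z)$. If $D\subset Z$ is compact and nonempty, the functions $\exp\bigl(-n\dist(\Phi(\cdot),\Phi(D))\bigr)$ belong to $C_b(Z)$, and they decrease to $1_D$ because $\Phi$ is injective. So $\mu(D)=0$ by dominated convergence, and $\mu=0$ by regularity.
\end{proof}

\begin{remark}
\label{rem:top}
Lee and Ghrist leave the topology of $\tPG$ implicit. The proof above applies unchanged to every topology on $\tPG$ for which $S$ is continuous. In particular it does not assume metrizability, which fails for the quotient topology on paths of bounded variation \citep{CT}.
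\end{remark}

\section{Conclusion}

All three properties of the normalized signature come from the fact that its coordinates span an algebra. Along a single signature path, this fact forces every loop to revisit its regular points, which gives injectivity. On the space of paths, it gives universality and characteristicness. Piecewise regularity is used to find intervals on which a component of the velocity keeps its sign, and to make the number of cancellations finite. For rougher paths, where finitely many cancellations no longer suffice, we refer to the works discussed in the introduction.

\appendix
\section{Regularity of Borel measures}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that, for the quotient topology, part (3) covers \emph{all} finite Borel measures on $\tPG$. We use the following fact \citep[Theorem 7.4.3]{Bog}: if a Hausdorff space is a continuous image of a Polish space, then every finite Borel measure on it is regular.

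The space $\tPG$ is Hausdorff, since it injects continuously into $H$. The continuous integrable maps $(0,1)\to\R^N$ form a Polish space under simultaneous locally uniform and $L^1$ convergence. The nowhere zero maps form a $G_\delta$ subset $E$, which is again Polish. Given a partition of $[0,1]$ into $n$ intervals and $n$ elements of $E$, transfer the $k$th element to the $k$th interval by an affine change of time. The resulting $u\in L^1$ depends continuously on these data. It is the velocity of a path in $PG$, because left-invariant Riemannian metrics are complete, and the velocity of every nonconstant path in $PG$ arises in this way. Taking the disjoint union over $n$, with one extra point for the constant paths, exhibits $\tPG$ as a continuous image of a Polish space.

\end{document}
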